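\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\db}{\mathbf{db}}
\newcommand{\rep}{\mathbf{r}}
\newcommand{\fr}{\mathsf{fr}}
\newcommand{\vars}{\mathsf{vars}}
\newcommand{\key}{\mathsf{key}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\MAJ}[1]{\mathsf{MAJORITY}_{\theta}(#1)}
\newcommand{\CNT}[1]{\sharp\mathsf{CERTAINTY}(#1)}
\newcommand{\cP}{\mathbf{P}}
\newcommand{\FP}{\mathbf{FP}}
\newcommand{\PP}{\mathbf{PP}}
\newcommand{\GapP}{\mathbf{GapP}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\Ex}{\mathsf{E}}
\title{Deciding Whether a Query Holds in Most Database Repairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
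We study the problem of deciding whether a Boolean query is true in more than half of the primary-key repairs of a database, or in more than any other fixed rational fraction strictly between $0$ and $1$.
For unions of conjunctive queries in which only simple-key relation names are repeated, the problem is in $\cP$ or is $\PP$-complete under polynomial-time many-one reductions, according to a decidable criterion.
For constant-free conjunctive queries with arbitrary keys and self-joins, it is polynomial-time Turing equivalent to exact counting.
In contrast, if the number of facts per key value is bounded by a constant, then the problem is first-order expressible for every union of conjunctive queries.
\end{abstract}

\section{The Question}

The repairs that satisfy a query can be hard to count. This does not tell us whether it is hard to decide if they form a majority.

Every relation name has a nonempty primary key, whose positions are underlined. The name is \emph{simple-key} if its key has one position.
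A \emph{block} of a database $\db$ is a maximal set of facts that agree on their relation name and key value, and a \emph{repair} picks one fact from each block.
A \emph{UCQ} is a finite union of Boolean conjunctive queries, possibly with constants and self-joins.
The problem $\CNT{q}$ asks for the number of repairs of $\db$ that satisfy $q$. We write $\fr(q,\db)$ for their fraction among all repairs.
For a rational $\theta$ with $0<\theta<1$, the problem $\MAJ{q}$ asks whether
\[\fr(q,\db)>\theta.\]
Both $q$ and $\theta$ are fixed, so the input is $\db$ alone.

\begin{example}\label{ex:first}
Let $q_1=\{R(\underline{x},y),S(\underline{y},0)\}$ and $q_2=\{R(\underline{x},y),S(\underline{y},z)\}$.
Up to merging $R$ and $S$ into one relation, these are the two encodings contrasted in Wijsen's corrigendum~\cite{W19}.
Counting is $\sharp\cP$-hard for $q_1$ and in $\FP$ for $q_2$.
For $q_1$, truth in some repair and truth in every repair are both first-order expressible.
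We will see that truth in more than half of the repairs is first-order expressible on databases with blocks of bounded size, and $\PP$-complete on arbitrary databases.
\qed
\end{example}

We prove three results, each for every rational $\theta$ with $0<\theta<1$.
\begin{enumerate}
\item If every relation name that occurs more than once in a UCQ $q$ is simple-key, then $\MAJ{q}$ is in $\cP$ or is $\PP$-complete under polynomial-time many-one reductions (Theorem~\ref{thm:main}). The criterion for hardness is syntactic, and it is sufficient for hardness for all UCQs.
\item If $q$ is any constant-free conjunctive query, then $\MAJ{q}$ and $\CNT{q}$ are equivalent under polynomial-time Turing reductions (Theorem~\ref{thm:turing}).
\item On databases whose blocks have size at most a constant $b$, the problem $\MAJ{q}$ has a computable first-order rewriting for every UCQ $q$ (Theorem~\ref{thm:fo}).
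\end{enumerate}
With unbounded blocks, we do not obtain a dichotomy for the UCQs that repeat a relation name with a composite key.

Maslowski and Wijsen proved $\FP$-$\sharp\cP$ dichotomies for counting, first for self-join-free queries~\cite{MW13} and then for simple-key queries with self-joins~\cite{MW14,W19}. Our first result covers both classes.
The self-join-free dichotomy was later extended to functional dependencies~\cite{CLPS22}.
Hardness in these theorems is under Turing reductions.
Calautti, Console and Pieris~\cite{CCP19} study parsimonious reductions, under which these problems cannot be $\sharp\cP$-complete unless $\cP=\mathbf{NP}$, and give a randomized approximation scheme.

When the threshold is part of the input, binary search makes the threshold problem Turing equivalent to counting. In this way the dichotomy of Dalvi and Suciu~\cite{DS12} yields $\PP$-hardness under Turing reductions for probabilistic databases~\cite{CDV21}.
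A fixed threshold behaves differently. Akmal and Williams~\cite{AW21} showed that one can decide in polynomial time whether a $k$-CNF formula is satisfied by at least a fixed fraction of the assignments, and Tantau~\cite{T22} placed this problem in $\mathbf{AC}^0$. Our third result adapts their sunflower method. The first two show that the phenomenon disappears when blocks can be large.
Majority over repairs has also been studied for inconsistent ontologies~\cite{B16}. We know of no earlier query-by-query classification.

The main work lies in the many-one reduction. Since $\fr(q,\db)$ can be approximated by sampling, hard instances must have a fraction extremely close to $\theta$. The reduction must therefore control a long initial segment of the digits of a $\sharp\cP$-hard quantity.
We start from a fully symmetric instance, whose fraction can be computed. We then perturb it so that all terms of the perturbation cancel except one, which counts the accepting inputs of a circuit.
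The cancellation by swapping twin vertices is in the spirit of Cai, F\"urer and Immerman~\cite{CFI92}. Curticapean~\cite{C16} expresses signed counts as a difference of two numbers of perfect matchings, whereas we need a single instance.

\section{The Criterion}

A conjunctive query $p$ is a finite set of atoms. A \emph{match} of $p$ in a set of facts is a valuation that maps $p$ into that set.
For an atom $F$, we write $\vars(F)$ for its variables and $\key(F)$ for the variables in its key. Probabilities concerning a database refer to a uniformly random repair, in which blocks choose their facts independently.

The first two notions below are from~\cite{MW14,W19}.

\begin{definition}
An atom of $p$ is \emph{complex} if one of its non-key positions holds a constant, or a variable that occurs at least twice in $p$.
The query $p$ is \emph{minimal} if no two distinct atoms agree on relation name and key, and no substitution maps $p$ onto a proper subset of itself.
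A UCQ is in \emph{normal form} if its disjuncts are minimal and none of them maps homomorphically into another.
\end{definition}

Every UCQ can be put into a normal form that is equivalent on consistent databases.
Unify atoms that agree on relation name and key, and drop a disjunct if unification fails. Then take cores and remove redundant disjuncts.
These steps never increase the number of occurrences of a relation name.

\begin{definition}
Let $Z\subseteq\vars(p)$. The set $Z$ is \emph{closed} if $\key(H)\subseteq Z$ implies $\vars(H)\subseteq Z$ for every complex atom $H$.
The \emph{$Z$-components} of $p$ are the connected components of the graph that joins two atoms when they share a variable outside $Z$.
We call $p$ \emph{tangled} if, for some closed set $Z$, one $Z$-component contains distinct complex atoms $F$ and $G$ with $\key(F)\cap\key(G)\subseteq Z$.
\end{definition}

\begin{example}
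Both atoms of the query $q_1$ of Example~\ref{ex:first} are complex, and $Z=\emptyset$ shows that $q_1$ is tangled. The query $q_2$ has one complex atom only and is not tangled.
\qed
\end{example}

The \emph{skeleton} $p^{\circ}$ of $p$ is obtained by giving every atom its own relation name and deleting the non-key positions of all non-complex atoms.
The deleted positions hold variables that occur once. Hence a non-complex atom only tests that a block exists, and the outcome of that test is the same in all repairs.
An atom of a skeleton is complex exactly when it has a non-key position, and $p^{\circ}$ is tangled exactly when $p$ is.

The next lemma is the tagging construction of~\cite{W19}, with an observation about unions.

\begin{lemma}\label{lem:tag}
Let $p$ be a disjunct of a UCQ $q$ in normal form. From a database $\db$ for $p^{\circ}$, one can compute in polynomial time a database $\db^{*}$ such that $\fr(p,\db^{*})=\fr(p^{\circ},\db)$ and no repair of $\db^{*}$ satisfies another disjunct of $q$.
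\end{lemma}
\begin{proof}
Let $p'$ be $p$ with a separate relation name for each atom. Filling the deleted positions with a constant turns $\db$ into a database for $p'$ with the same fraction.
Now consider a fact with values $a_1,\dots,a_n$ in the relation that belongs to the atom $R(x_1,\dots,x_n)$ of $p$. Let $f$ replace it with $R(\langle a_1,x_1\rangle,\dots,\langle a_n,x_n\rangle)$, where $\langle c,c\rangle=c$ for constants $c$ of $p$, and all other pairs are distinct fresh constants. Let $\db^{*}$ be the result.

The proof of~\cite[Lemma~1]{W19} establishes the following for minimal $p$ and arbitrary keys: $f$ induces a bijection between the repairs of the two databases, and $\rep\models p'$ if and only if $f(\rep)\models p$.
Finally, taking second coordinates maps $f(\rep)$ homomorphically into $p$. A match of another disjunct in $f(\rep)$ would thus give a homomorphism from that disjunct into $p$.
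\end{proof}

\section{The Reduction}

We pass through a random process on bipartite graphs. Its three variants correspond to the three basic hard queries for disjoint-independent probabilistic databases~\cite{DS07}.

\begin{definition}
A \emph{type} consists of an integer $c\geq1$ and a mode, \emph{switch} or \emph{selector}, for each side of a bipartite graph.
A \emph{network} of that type is a simple bipartite graph in which every vertex $v$ has a positive integer \emph{size} $m_v$, written in unary.
The size of a selector $v$ must be a multiple of $D_v^{c}$ for some positive integer $D_v\geq\deg(v)$.

The vertices activate incident edges, independently of one another.
A switch $v$ activates all its edges with probability $1/m_v$, and otherwise none.
A selector $v$ activates at most one edge, each with probability $1/m_v$.
We write $\Phi(\net)$ for the probability that no edge of $\net$ is activated from both ends.
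\end{definition}

The function $\Phi$ is multiplicative over disjoint unions. A vertex of degree one can have any size, and its mode is irrelevant.

To \emph{pad} a block is to add facts to it whose non-key values are distinct fresh constants that occur nowhere else. Such a fact is never used in a match of a skeleton. Indeed, its atom is complex, so some non-key value would have to equal a constant of the query or a value at another position.

\begin{lemma}\label{lem:embed}
For every tangled skeleton $p$ there is a type with the following property. From a network $\net$ of that type, one can compute in polynomial time a database $\db$ with $\fr(p,\db)=1-\Phi(\net)$.
\end{lemma}
\begin{proof}
Let $Z,F,G$ show that $p$ is tangled, and put $X=\key(F)\setminus Z$ and $Y=\key(G)\setminus Z$.
These sets are disjoint. They are nonempty because $Z$ is closed and both $F$ and $G$ have a variable outside $Z$.
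Let $\Gamma$ be the graph on $\vars(p)\setminus Z$ that joins variables occurring in a common atom. It contains a path from $X$ to $Y$.

Call the variables of $X$ \emph{left}, those of $Y$ \emph{right}, and those of $Z$ \emph{neutral}.
The variables in a component of $\Gamma-(X\cup Y)$ are \emph{left}, \emph{right}, \emph{middle} or \emph{neutral} if that component is adjacent to $X$ only, to $Y$ only, to both or to neither, respectively.
For an edge $e=uv$ of $\net$, with $u$ on the left side, let $\nu_e$ map left variables to $u$, right variables to $v$, middle variables to $e$, and neutral variables to one fixed constant. All these values are regarded as fresh constants. Put $\db_0=\bigcup_e\nu_e(p)$.

We claim that every match $\mu$ of $p$ in $\db_0$ is some $\nu_e$.
On each atom, $\mu$ agrees with one of these valuations.
The atom $F$ shows that $\mu$ has a single value $u$ on $X$, and this value propagates along $\Gamma$ to all left variables. Likewise $\mu$ has a single value $v$ on the right variables.
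On a middle component, $\mu$ has a single value, which is an edge. Since the component is adjacent to $X$ and to $Y$, that edge is $uv$.
If there is no middle component, then some atom contains a variable of $X$ and one of $Y$, so again $uv$ is an edge. Thus $\mu=\nu_{uv}$.

Next consider the blocks of $\db_0$.
If all key variables of an atom are neutral, then so are all its variables. This follows from closedness if the key variables lie in $Z$, and from the definition of neutral components otherwise.
Call an atom a \emph{left chooser} if its key has a left variable and no right or middle variable, while the atom itself has a right or middle variable. Define right choosers symmetrically.
A left chooser has one block for each non-isolated left vertex $u$, containing one fact for each edge at $u$. All blocks of atoms other than choosers are singletons.

Put $c=|p|$. If there is no left chooser, give the left side the mode switch. Then $F$ has a singleton block for each non-isolated left vertex $u$, and we pad it to size $m_u$. We say that $u$ activates its edges when the repair picks the original fact.

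If there are $k\geq1$ left choosers, give the left side the mode selector. Pad their blocks at $u$ to the sizes $D_u,\dots,D_u,m_u/D_u^{k-1}$, all of which are at least $\deg(u)$. We say that $u$ activates $e$ when all $k$ blocks pick their fact from $\nu_e(p)$. These events are disjoint and have probability $1/m_u$ each.

Treat the right side in the same way, using $G$. Different vertices use different blocks. By the claim, a repair satisfies $p$ exactly when some edge is activated from both ends.
\end{proof}

We now express $\Phi$ algebraically. Take the commutative algebra over $\mathbb{Q}$ with one generator $z_v$ per vertex, subject to $z_v^2=z_v$ for switches and $z_v^2=0$ for selectors.
The monomials $z_S=\prod_{v\in S}z_v$ form a basis. Define a linear functional by $\Ex[z_S]=\prod_{v\in S}1/m_v$.
The probability that $v$ activates $d$ specified edges is $\Ex[z_v^d]$. Inclusion-exclusion therefore gives
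\[\Phi(\net)=\Ex\Big[\prod_{uv\text{ an edge}}(1-z_uz_v)\Big].\]

Call the vertices on one side \emph{terminals} and those on the other side \emph{hubs}. We put the terminals on a selector side whenever the type has one.
Applying $\Ex$ to the generator of a hub of size $m$ with neighborhood $S$ leaves the factor
\[
h_{m,S}=\begin{cases}
1-\frac1m+\frac1m\prod_{u\in S}(1-z_u)&\text{if hubs are switches,}\\[2pt]
1-\frac1m\sum_{u\in S}z_u&\text{if hubs are selectors.}
\end{cases}
\]
Thus $\Phi(\net)$ is the value of $\Ex$ on the product of all hub factors. Setting $z_u=0$ in $h_{m,S}$ gives $h_{m,S\setminus\{u\}}$, and $h_{m,\emptyset}=1$.

\begin{definition}
Let $1\leq d\leq3$. Take $4d$ distinct terminals, arranged in pairs indexed by $(i,a)\in\{1,\dots,d\}\times\{0,1\}$. Let $y_{i,a}$ be the difference of the two generators in pair $(i,a)$.
The \emph{node polynomial} of a function $f\colon\{0,1\}^d\to\{-1,0,1\}$ is
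\[g=\sum_{\vec a\in\{0,1\}^d}f(\vec a)\,y_{1,a_1}\cdots y_{d,a_d}.\]
\end{definition}

A node polynomial has integer coefficients and no constant term, and it involves at most $12$ terminals. There are finitely many node polynomials up to renaming.

\begin{lemma}\label{lem:local}
For every type there are a rational $\eta>0$ and a finite set $\mathcal{M}$ of sizes, allowed for hubs of degree at most $12$, such that the following holds. The factors $h_{m,S}$ with $m\in\mathcal{M}$ are invertible, and every node polynomial $g$ satisfies
\[1+\eta g=\prod_{m\in\mathcal{M}}\prod_{S}h_{m,S}^{\,e(m,S)}\]
for some integers $e(m,S)$, where $S$ ranges over the nonempty sets of terminals of $g$.
\end{lemma}
\begin{proof}
Suppose first that terminals are selectors. Elements without constant term are then nilpotent. So elements with constant term $1$ are invertible, and on them the logarithm, given by a finite series, is injective and turns products into sums.
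Since $h_{m,S}$ is symmetric and restricts to $h_{m,T}$ for $T\subseteq S$, we have
\[\log h_{m,S}=\sum_{\emptyset\neq T\subseteq S}\kappa_{|T|}\,z_T\]
for rationals $\kappa_t$ that depend on $m$ but not on $S$.
For selector hubs, $\kappa_t=-(t-1)!/m^t$. For switch hubs, $\kappa_t=(-1)^t/m+O(m^{-2})$.
Fix a multiple $m$ of $12^c$ so large that $\kappa_1,\dots,\kappa_{12}$ are nonzero, and let $\mathcal{M}=\{m\}$.
By M\"obius inversion,
\begin{equation}\label{eq:mobius}
\kappa_{|T|}\,z_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\log h_{m,S}.
\end{equation}
Choose a positive integer $\eta$ such that $\eta/(i\kappa_t)$ is an integer for all $1\leq i,t\leq12$. In
\[\log(1+\eta g)=\sum_{i=1}^{12}\frac{(-1)^{i-1}\eta^i g^i}{i},\]
the coefficient of every $z_T$ is an integer multiple of $\kappa_{|T|}$. The result follows from~\eqref{eq:mobius}.

Suppose next that terminals are switches, so that hubs are switches too. The elements of the terminal algebra are the rational-valued functions of bits $z_u\in\{0,1\}$. In particular,
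$h_{m,S}=(1-1/m)^{o_S}$, where $o_S$ is the disjunction of the bits in $S$. This is invertible for $m\geq2$.
Take $\eta=1/9$ and $\mathcal{M}=\{2,\dots,17\}$.
Each $y_{i,a}$ has values in $\{-1,0,1\}$, so $9+g$ has values in $\{1,\dots,17\}$. By telescoping,
\[1+\eta g=\prod_{m=2}^{17}(1-1/m)^{\epsilon_m},\qquad\text{where }\epsilon_m=[m\leq9]-[m\leq9+g]\]
and brackets denote truth values.
The function $\epsilon_m$ is integer-valued and vanishes when all bits are zero. Hence it is an integer combination of monomials $z_T$ with $T\neq\emptyset$.
Since $z_T=\sum_{\emptyset\neq S\subseteq T}(-1)^{|S|-1}o_S$, it is also an integer combination of the functions $o_S$.
\end{proof}

The exponents in Lemma~\ref{lem:local} can be negative. In the next proof, a negative exponent is realized by removing hubs from a symmetric network.
For a Boolean circuit $C$, let $\gap(C)$ be the number of accepted inputs minus the number of rejected inputs.

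\begin{lemma}\label{lem:exact}
Fix a type and a rational $0<\varepsilon<1$. From a circuit $C$, one can compute in polynomial time a network $\net$ and rationals $\Phi_0\in[1-\varepsilon,1]$ and $\sigma<0$ such that
\[\Phi(\net)=\Phi_0+\sigma\cdot\gap(C).\]
\end{lemma}
\begin{proof}
\emph{The circuit as a graph.}
We may assume that $C$ consists of binary NAND gates and that every input and gate has a path to the output. Deleting unused inputs only divides the gap by a known power of two.
Implement fan-out by copy nodes of degree three, and attach an output node of degree one. We obtain a connected loopless multigraph of maximum degree three, with $n$ nodes and $w$ wires.

Give each node $j$ a function $f_j$ of the Boolean values on its wires. For an input node, $f_j=1$. For a gate or copy node, $f_j$ is $1$ if the values are consistent with its operation, and $0$ otherwise. For the output node, $f_j(1)=s$ and $f_j(0)=-s$, where the sign $s$ is chosen below.
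Every input extends to exactly one consistent labeling of the wires. Therefore
\begin{equation}\label{eq:holant}
\sum_{\vec a\in\{0,1\}^w}\prod_jf_j(\vec a)=s\cdot\gap(C).
\end{equation}

\emph{The network.}
Create a pair of terminals for each wire $i$ and each value $a\in\{0,1\}$, and let $y_{i,a}$ be the difference of their generators. Let $g_j$ be the node polynomial of $f_j$ on the pairs of the wires at $j$.
Lemma~\ref{lem:local} gives exponents $e_j(m,S)$ for $g_j$. Put $e_j(m,S)=0$ if $S$ is not a set of terminals of $g_j$.
Let $M$ be an integer constant that is at least twice the absolute value of every exponent needed for any node polynomial.

Let $\net_0$ have $M$ hubs of size $m$ with neighborhood $S$, for every $m\in\mathcal{M}$ and every set $S$ of terminals with $1\leq|S|\leq12$.
Let $\net$ have $M+\sum_je_j(m,S)$ such hubs instead. A terminal belongs to two nodes only, so this number lies between $0$ and $2M$. Both graphs have polynomial size.
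Let $D$ be the least integer such that each graph has at most $\varepsilon D$ edges, and give every terminal the size $Q=D^c$.
Put $\Phi_0=\Phi(\net_0)$. Each edge is activated by its terminal with probability $1/Q$, so $\Phi_0\geq1-\varepsilon$.

Let $B$ be the product of the hub factors of $\net_0$. Then $\Phi_0=\Ex[B]$ and
\begin{equation}\label{eq:product}
\Phi(\net)=\Ex\Big[B\prod_j(1+\eta g_j)\Big].
\end{equation}

\emph{The cancellation.}
Both $B$ and $\Ex$ are invariant under all permutations of the terminals.
Swapping the terminals of one pair negates its difference and fixes all other differences.
Hence $\Ex[B\,\pi]=0$ for every product $\pi$ of differences in which some $y_{i,a}$ occurs exactly once.

Expand the product in~\eqref{eq:product}. A term consists of a set $J$ of nodes and, for each node in $J$, a choice of values for its wires.
If $J$ is nonempty and does not contain all nodes, then by connectivity some wire has exactly one end in $J$, and the term vanishes.
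If $J$ contains all nodes but the two ends of some wire choose different values, the term vanishes as well.
Every other term with $J\neq\emptyset$ comes from a labeling $\vec a$ of the wires and contributes $\eta^n\lambda\prod_jf_j(\vec a)$, where
\[\lambda=\Ex\Big[B\prod_{i=1}^{w}y_{i,a_i}^2\Big].\]
By symmetry, $\lambda$ does not depend on $\vec a$. From~\eqref{eq:holant} we get
\[\Phi(\net)=\Phi_0+s\,\eta^n\lambda\cdot\gap(C).\]
The number $\lambda$ does not depend on $s$ either. It remains to show that $\lambda\neq0$ and that $\Phi_0$ and $\lambda$ can be computed in polynomial time. We then choose $s$ so that $\sigma=s\eta^n\lambda$ is negative.

\emph{The two constants.}
Suppose that terminals are switches. Then $\Ex$ is the expectation over $4w$ independent bits, each equal to $1$ with probability $1/Q$. When $k$ bits equal $1$, the value of $B$ is
\[B_k=\prod_{m\in\mathcal{M}}(1-1/m)^{MN_k},\qquad N_k=\sum_{t=1}^{12}\left(\binom{4w}{t}-\binom{4w-k}{t}\right).\]
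So $\Phi_0$ is a binomial average of the $B_k$. Since $y_{i,a}^2$ indicates that the two bits of its pair differ,
\[\lambda=\Big(\frac2Q\Big(1-\frac1Q\Big)\Big)^{w}\sum_{k=0}^{2w}\binom{2w}{k}Q^{-k}\Big(1-\frac1Q\Big)^{2w-k}B_{w+k}>0.\]

Suppose that terminals are selectors. Then $\log B=\sum_{1\leq|T|\leq12}\beta_{|T|}z_T$, where $\beta_t=M\kappa_t\sum_{r=t}^{12}\binom{4w-t}{r-t}$.
The coefficient of $z_T$ in $B$ is a sum over the partitions of $T$ and depends on $k=|T|$ only. It is given by
\[b_0=1,\qquad b_k=\sum_{t=1}^{\min(k,12)}\binom{k-1}{t-1}\beta_t\,b_{k-t}.\]
Since $(z-z')^2=-2zz'$ for the generators $z,z'$ of a pair,
\[\Phi_0=\sum_{k=0}^{4w}\binom{4w}{k}\frac{b_k}{Q^k},\qquad
\lambda=\Big(\frac{-2}{Q^2}\Big)^{w}\sum_{k=0}^{2w}\binom{2w}{k}\frac{b_k}{Q^k}.\]
The last sum is the value of $\Phi$ on $\net_0$ after deleting $2w$ terminals. It is at least $1-\varepsilon$, so $\lambda\neq0$.
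In both cases, all numbers involved have polynomial length.
\end{proof}

It remains to move $\Phi_0$ to the threshold. Sizes are written in unary, so exponential precision requires a construction.

\begin{lemma}\label{lem:tune}
Fix a type, one of its sides, and rationals $0<\alpha\leq\beta<1$. From a rational $\tau\in[\alpha,\beta]$ and an integer $n\geq1$ in unary, one can compute in polynomial time a network $\mathcal{T}$ with $|\Phi(\mathcal{T})-\tau|\leq2^{-n}$. It is a disjoint union of stars whose centers lie on the given side.
\end{lemma}
\begin{proof}
A single edge with sizes $Q$ and $1$ has $\Phi=1-1/Q$.

Suppose that centers are switches. Take the least integer $Q>n/(1-\beta)$, and put $x=1/(Q-1)$. Let $K$ be least with $(1-1/Q)^K\leq\tau$. Then $n<K=O(Q)$.
Start with $K$ single edges. The ratio $\rho$ of $\tau$ to the current value of $\Phi$ satisfies $1\leq\rho<1+x$.
A star with a center of size $Q$ and $j$ leaves of size $2$ has
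\[\Phi=1-1/Q+2^{-j}/Q=(1-1/Q)(1+2^{-j}x).\]
For $j=1,\dots,n$, replace one of the original edges with this star if $\rho\geq1+2^{-j}x$.
Since $1+2^{1-j}x\leq(1+2^{-j}x)^2$, we have $1\leq\rho<1+2^{-j}x$ after step $j$. The final error is at most $2^{-n}$.

Suppose that centers are selectors. Let $\ell_1,\dots,\ell_n$ be the first $n$ primes and $P\geq2^n$ their product.
Let $D=\lceil(n+1)/(1-\beta)\rceil+\sum_i\ell_i$ and $Q=D^c$. Define $x_K$ by
\[\tau=(1-1/Q)^K(1-x_K/Q).\]
Then $x_0\geq n+1$. Moreover, $x_K-x_{K+1}=(Q-x_K)/(Q-1)$ lies in $[\alpha,1]$ as long as $x_K\geq1$.
Hence $x_K\in[n,n+1]$ for some $K\leq Q/\alpha$.

Put $A=\lfloor x_KP\rfloor$. By the Chinese remainder theorem, we can find integers $0\leq k_i<\ell_i$ such that $k_0=A/P-\sum_{i=1}^nk_i/\ell_i$ is an integer. Then $0<k_0\leq n+1$.
Take a star with a center of size $Q$, with $k_0$ leaves of size $1$, and with $k_i$ leaves of size $\ell_i$ for each $i\geq1$. Its center has degree at most $D$, and it has $\Phi=1-A/(PQ)$.
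Together with $K$ single edges, it gives an error of at most $1/(PQ)$.
\end{proof}

\section{The Dichotomy}

The algorithms in this section follow those of~\cite{MW13,MW14}. We give proofs in order to connect them to our criterion and to cover unions that mix the two kinds of keys.

\begin{lemma}\label{lem:root}
Let $p$ be a skeleton that is not tangled, let $Z\subseteq\vars(p)$, and let $K$ be a $Z$-component that contains a complex atom.
If every complex atom of $K$ has a key variable outside $Z$, then some variable outside $Z$ occurs in the keys of all of them.
\end{lemma}
\begin{proof}
Suppose not. Choose complex atoms $F,G\in K$, possibly equal, that minimize the cardinality of $W=(\key(F)\cap\key(G))\setminus Z$. Put
\[Z'=Z\cup W\cup(\vars(p)\setminus\vars(K)).\]
We claim that every complex atom of $K$ has a key variable outside $Z'$, and that $F$ and $G$ lie in one $Z'$-component.
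This is immediate if $W=\emptyset$.
Otherwise take $x\in W$ and a complex atom $H\in K$ with $x\notin\key(H)$.
For every complex $H'\in K$, the set $(\key(H)\cap\key(H'))\setminus Z$ has at least $|W|$ elements and omits $x$, so it contains a variable outside $Z'$. In particular, $H$ is joined to both $F$ and $G$. This proves the claim.

Atoms outside $K$ have all their variables in $Z'$. So the claim shows that $Z'$ is closed. It also shows that $F\neq G$, because $\key(F)\cap\key(G)\subseteq Z'$. Hence $p$ is tangled, a contradiction.
\end{proof}

\begin{lemma}\label{lem:sjf}
Let $p$ be a skeleton that is not tangled, let $Z\subseteq\vars(p)$, and let $K$ be a $Z$-component.
Given a database and a valuation $\nu$ of $Z$, one can compute in polynomial time the probability that $\nu$ extends to a match of $K$.
\end{lemma}
\begin{proof}
We use induction on $|\vars(K)\setminus Z|$. Distinct components use distinct relations, so when $K$ splits after $Z$ is enlarged, their probabilities multiply.

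If $K$ has no complex atom, its relations are the same in all repairs, and we evaluate $K$ directly.

Suppose that $K$ has a complex atom $H$ with $\key(H)\subseteq Z$. If $\vars(H)\subseteq Z$, then $K=\{H\}$, and we need the probability of a single fact.
Otherwise, different extensions of $\nu$ to $Z\cup\vars(H)$ require different facts from one block. The corresponding events are disjoint, and we add their probabilities.

In the remaining case, Lemma~\ref{lem:root} gives a variable $x\notin Z$ in the keys of all complex atoms of $K$.
Different values for $x$ involve different blocks of those atoms. The corresponding events are independent, so the probability of their union can be computed from their probabilities.
\end{proof}

\begin{lemma}\label{lem:easy}
Let $q$ be a UCQ without tangled disjuncts, in which every relation name that occurs more than once is simple-key. Then $\CNT{q}$ is in $\FP$.
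\end{lemma}
\begin{proof}
It suffices to compute $\fr(q,\db)$, and we may ignore relations that do not occur in $q$.
Let $C$ initially be the set of constants of $q$. Repeat the following $|\vars(q)|+1$ times: reveal the fact chosen in every block whose key values lie in $C$, and add the values of these facts to $C$.
The number of revealed blocks is bounded in terms of $q$. There are thus polynomially many outcomes, each with a known probability.
Fix one. Conditioning on it amounts to replacing the revealed blocks by singletons.

For a disjunct $p$, let $Z_p$ be its least closed set. By induction along the construction of $Z_p$, every match of $p$ sends the complex atoms with key variables in $Z_p$ to revealed facts, and there is at most one possible restriction $\nu_p$ of a match to $Z_p$.
If there is none, discard $p$. Otherwise $p$ holds exactly when $\nu_p$ extends to a match of each $Z_p$-component.

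Call a component \emph{open} if it contains a complex atom with a key variable outside $Z_p$. The truth values of the other components are already determined.
A complex atom with all key variables in $Z_p$ is a component by itself. So Lemma~\ref{lem:root} applies to every open component $K$ and gives a variable $x_K$ in the keys of all its complex atoms.
Let $A_{K,a}$ be the event that $K$ has a match that extends $\nu_p$ and maps $x_K$ to $a$.

Assign each simple-key block to its key value. If a relation name with a composite key occurs in a complex atom of an open component $K$, assign each of its blocks to the value at a fixed key position holding $x_K$. This is unambiguous, because the name occurs only once in $q$.
The event $A_{K,a}$ depends only on blocks assigned to $a$. Hence the random sets $I_a=\{K\mid A_{K,a}\text{ occurs}\}$ are independent for different $a$.

To compute the distribution of $I_a$, enumerate the choices in the boundedly many simple-key blocks with key $a$.
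Given these choices, the events $A_{K,a}$ for different $K$ depend on different relations and are independent. Lemma~\ref{lem:sjf}, applied to the skeleton, gives their probabilities.
Processing the values $a$ one at a time now gives the distribution of $\bigcup_aI_a$, which has boundedly many possible values and determines the truth of $q$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\theta$ be rational with $0<\theta<1$, and let $q$ be a UCQ in normal form.
\begin{enumerate}
\item If some disjunct of $q$ is tangled, then $\MAJ{q}$ is $\PP$-complete under polynomial-time many-one reductions. The same holds for the question whether $\fr(q,\db)\geq\theta$.
\item If no disjunct is tangled, and every relation name that occurs more than once in $q$ is simple-key, then both problems are in $\cP$.
\end{enumerate}
Thus the UCQs that repeat only simple-key relation names have an effective dichotomy, whose boundary does not depend on $\theta$.
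\end{theorem}
\begin{proof}
The second item follows from Lemma~\ref{lem:easy}. Normal forms are computable, and tangledness is decidable.

For the first item, recall that a language is in $\PP$ exactly when it is the set of inputs on which some $\GapP$ function, that is, a difference of two $\sharp\cP$ functions, is positive~\cite{FFK94}.
Clearing denominators shows that both problems are in $\PP$.
Replacing a $\GapP$ function $f$ by $2f-1$ shows that it is $\PP$-hard to decide whether $\gap(C)>0$ for circuits $C$ with $\gap(C)\neq0$.

Let $p$ be a tangled disjunct, and take the type that Lemma~\ref{lem:embed} gives for $p^{\circ}$.
Apply Lemma~\ref{lem:exact} to $C$ with $\varepsilon=\theta/2$, obtaining $\net$, $\Phi_0$ and $\sigma$.
The number $\tau=(1-\theta)/\Phi_0$ lies in $[1-\theta,1-\theta/2]$.
Since $\sigma$ is a nonzero rational of polynomial length, Lemma~\ref{lem:tune} gives in polynomial time a network $\mathcal{T}$ with $|\Phi(\mathcal{T})-\tau|\leq\tau|\sigma|/2$.
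Lemmas~\ref{lem:embed} and~\ref{lem:tag} turn the disjoint union of $\net$ and $\mathcal{T}$ into a database $\db$ with
\[\fr(q,\db)=1-\Phi(\net)\Phi(\mathcal{T})=\theta+\tau|\sigma|\cdot\gap(C)-\Phi(\net)\big(\Phi(\mathcal{T})-\tau\big).\]
The last term has absolute value at most $\tau|\sigma|/2$, and $\gap(C)$ is a nonzero integer. So $\fr(q,\db)-\theta$ is nonzero and has the sign of $\gap(C)$.
\end{proof}

The proof also strengthens the hardness in the counting dichotomies of~\cite{MW13,MW14}: one oracle call, followed by an affine map, is enough.

\begin{corollary}
Let $q$ be a UCQ in normal form with a tangled disjunct, and let $f\in\sharp\cP$. From $x$, one can compute in polynomial time a database $\db$ and rationals $\alpha,\beta$ such that $f(x)=\alpha+\beta N$, where $N$ is the number of repairs of $\db$ that satisfy $q$.
\end{corollary}
\begin{proof}
Write $f(x)=(2^n+\gap(C))/2$ for a circuit $C$ with $n$ inputs, and apply Lemmas~\ref{lem:exact}, \ref{lem:embed} and~\ref{lem:tag}.
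\end{proof}

In particular, unless $\FP=\sharp\cP$, our criterion agrees with those of~\cite{MW13,MW14} on their classes of queries.

\section{The Constant-Free Case}

We now allow self-joins on composite keys. A conjunctive query is \emph{connected} if it has a single $\emptyset$-component, and \emph{flat} if all its complex atoms have the same set of key variables.
A query that is not flat need not be tangled, but it can still simulate the stars of Lemma~\ref{lem:tune}.

\begin{lemma}\label{lem:star}
Let $p$ be a connected constant-free skeleton that is not flat. There is a type such that every disjoint union $\mathcal{T}$ of stars of that type, with centers on the left, can be turned in polynomial time into a database $\db$ with $\fr(p,\db)=1-\Phi(\mathcal{T})$.
\end{lemma}
\begin{proof}
Take complex atoms $F,G$ and a variable $y\in\key(G)\setminus\key(F)$.
Join two variables outside $\key(F)$ if they occur in a common atom, and let $Y$ be the component of $y$.
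For an edge $e$ with center $u$, let $\nu_e$ map $Y$ to $e$ and all other variables to $u$.
In a match in $\bigcup_e\nu_e(p)$, all atoms use the same center because $p$ is connected, and all variables in $Y$ have the same value. So the matches are exactly the $\nu_e$.

Call an atom a chooser if it has a variable of $Y$ but its key has none. Blocks of other atoms are singletons.
Implement the centers as in Lemma~\ref{lem:embed}: by the choosers if there are any, and by $F$ otherwise.
The atom $G$ has a singleton block for every edge, and we pad it to the size of the leaf on that edge.
\end{proof}

\begin{theorem}\label{thm:turing}
Let $q$ be a constant-free conjunctive query, and let $\theta$ be rational with $0<\theta<1$. Then $\MAJ{q}$ and $\CNT{q}$ are equivalent under polynomial-time Turing reductions.
\end{theorem}
\begin{proof}
We must count with an oracle for $\MAJ{q}$; the other direction is clear.
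Assume that $q$ is minimal, with connected components $p_1,\dots,p_r$. They are minimal, and none maps into another. Lemma~\ref{lem:tag}, applied to their union, thus lets us build databases for one component in which no other component can hold.
Whenever we add such a database to another one, we use fresh constants, so that every match of a component stays within one part.

For $I\subseteq\{1,\dots,r\}$, let $a_I(\db)$ be the probability that all $p_j$ with $j\in I$ hold. We compute $a_I$ by induction on $|I|$.
A component without complex atoms has the same truth value in all repairs and can be eliminated. So assume that every $p_j$ with $j\in I$ has a complex atom.

Suppose that all these components are flat. Group the blocks by the set of values in their key. Each group has boundedly many blocks, and every match of a flat component sends all its complex atoms into one group.
By enumeration we find, for each group, the distribution of the set of components matched there. The groups are independent, and we combine them as in Lemma~\ref{lem:easy}.

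Otherwise, choose $i\in I$ with $p_i$ not flat. We first reduce to the case $\fr(p_i,\db)\leq\theta/2$.
Let $\db$ have $n$ blocks. Let $\db_L$ be obtained by padding every block with a non-key position to $L$ times its size.
The added facts of a block are interchangeable, so $a_I(\db_L)$ is a polynomial in $1/L$ of degree at most $n$.
Consider a repair that picks an added fact in every padded block. It maps homomorphically into every repair of $\db$. If it satisfies $p_i$, then $a_I(\db)=a_{I\setminus\{i\}}(\db)$.
If not, then $\fr(p_i,\db_L)\leq n/L$, and we can interpolate $a_I(\db)$ from $n+1$ values $L\geq2n/\theta$.

So assume $\fr(p_i,\db)\leq\theta/2$. Fix $\delta=2^{-k}$ with $r\delta\leq(1-\theta)/2$.
For $j\notin I$, add a copy of $p_j$ to $\db$.
For $j\in I\setminus\{i\}$, add a database in which $p_j$ holds with probability $1-\delta$. It is obtained by applying Lemma~\ref{lem:tag} to $k$ disjoint copies of $p_j^{\circ}$, each with one block padded to size two.
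In the resulting database $\db'$, let $U$ be the probability that all components other than $p_i$ hold, and let $V=\fr(q,\db')$.
Then $U\geq(1+\theta)/2$ and $V\leq\theta/2$. Writing $\omega_J=\delta^{|J|}(1-\delta)^{|I|-1-|J|}$, we have
\[U=\sum_{J\subseteq I\setminus\{i\}}\omega_J\,a_J(\db),\qquad V=\sum_{J\subseteq I\setminus\{i\}}\omega_J\,a_{J\cup\{i\}}(\db).\]
By induction, we know $U$ and all terms of $V$ except the one containing $a_I(\db)$. It suffices to find $V$.

By Lemmas~\ref{lem:star} and~\ref{lem:tag}, we can add to $\db'$ a part in which $p_i$ fails with probability $\Phi(\mathcal{T})$, for any union of stars $\mathcal{T}$. The fraction of $q$ becomes $U-\Phi(\mathcal{T})(U-V)$.
The oracle therefore tells us whether $\Phi(\mathcal{T})<\tau^{*}$, where
\[\tau^{*}=\frac{U-\theta}{U-V}\in\Big[\frac{1-\theta}{2},\,1-\frac{\theta}{2}\Big].\]
Binary search with the networks of Lemma~\ref{lem:tune} determines $\tau^{*}$, and hence $V$, within $O(2^{-t})$, in time polynomial in $t$ and the size of $\db'$.
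Since $V$ is an integer divided by the number of repairs of $\db'$, a polynomial value of $t$ determines it exactly.
The recursion has depth at most $r$, so the total time is polynomial.
\end{proof}

\section{The Bounded-Block Case}

The reductions above use large blocks. We now show that they must, unless the problems involved are easy. The argument carries the sunflower method of~\cite{AW21,T22} from Boolean variables over to blocks.
A \emph{witness} for a UCQ $q$ in $\db$ is the image of a disjunct under a match, provided that this image has at most one fact in each block.
A repair satisfies $q$ exactly when it includes a witness.
For a family $\mathcal{F}$ of sets of facts, let $\Pr[\mathcal{F}]$ be the probability that a repair includes some member of $\mathcal{F}$.

\begin{lemma}\label{lem:few}
From a UCQ $q$, an integer $b\geq1$ and a rational $0<\theta<1$, one can compute an integer $M$ with the following property.
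If all blocks of $\db$ have size at most $b$ and $\fr(q,\db)>\theta$, then $\Pr[\mathcal{W}]>\theta$ for some family $\mathcal{W}$ of at most $M$ witnesses.
\end{lemma}
\begin{proof}
Let every disjunct have at most $k$ atoms, and let $d$ be the denominator of $\theta$. For $m\geq1$, let $t(m)$ be the least positive integer with
\[m\,(1-b^{-k})^{t(m)}<\frac{1}{d\,b^{km}}.\]
We maintain a family $\mathcal{K}$ of subsets of witnesses such that every witness includes a member of $\mathcal{K}$. Initially $\mathcal{K}=\{\emptyset\}$.
Let $m=|\mathcal{K}|$. Call $K\in\mathcal{K}$ \emph{settled} if $K$ is a witness, or if there are $t(m)$ witnesses $T\supseteq K$ whose remainders $T\setminus K$ meet pairwise disjoint sets of blocks.

If $K$ is not settled, take a maximal collection of witnesses with this disjointness property. Their remainders meet at most $k\,t(m)$ blocks, and by maximality the remainder of every witness that includes $K$ meets one of these blocks.
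Replace $K$ by all sets $K\cup\{A\}$ that are subsets of witnesses, where $A\notin K$ is a fact from one of these blocks. This preserves the invariant.

Let $n_i$ be the number of members of cardinality $i$. Members of cardinality $k$ are witnesses. So a step decreases some $n_i$ with $i<k$ by one, and increases $n_{i+1}$ by at most $bk\,t(m)$.
The vector $(n_0,\dots,n_k)$ decreases lexicographically. The tree of all sequences of vectors that obey this rule is finitely branching and has no infinite path. By K\"onig's lemma it is finite, and it can be generated without knowing $\db$.
Hence the process stops with $m\leq m^{*}$, for a computable $m^{*}$.

All members of $\mathcal{K}$ are now settled. We have $\Pr[\mathcal{K}]\geq\fr(q,\db)>\theta$. The probability $\Pr[\mathcal{K}]$ depends on at most $km$ blocks, so its denominator is at most $b^{km}$. Therefore
\[\Pr[\mathcal{K}]\geq\theta+\frac{1}{d\,b^{km}}.\]
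Let $\mathcal{W}$ contain, for each $K\in\mathcal{K}$, either the witness $K$ or the $t(m)$ witnesses that settle it.
Given that a repair includes $K$, it includes their remainders independently, each with probability at least $b^{-k}$. So
\[\Pr[\mathcal{W}]\geq\Pr[\mathcal{K}]-m(1-b^{-k})^{t(m)}>\theta.\]
We can take $M=m^{*}\,t(m^{*})$.
\end{proof}

\begin{theorem}\label{thm:fo}
From a UCQ $q$, an integer $b\geq1$ and a rational $0<\theta<1$, one can compute a first-order sentence $\varphi$ such that, for every database $\db$ with blocks of size at most $b$,
\[\db\models\varphi\iff\fr(q,\db)>\theta.\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:few}, $\fr(q,\db)>\theta$ holds exactly when $\Pr[\mathcal{W}]>\theta$ for a list $\mathcal{W}$ of at most $M$ witnesses.
The number $\Pr[\mathcal{W}]$ is determined by which of the listed facts are equal, which lie in a common block, and the sizes of their blocks.
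There are finitely many such patterns, and each is first-order expressible because sizes are at most $b$.
Let $\varphi$ assert that some list of at most $M$ witnesses has a pattern whose probability exceeds $\theta$.
\end{proof}

We claim no practical bound on the length of $\varphi$. Also, unlike in Theorem~\ref{thm:main}, the inequality has to be strict.

\begin{example}
Let $q=\{R(\underline{x},z),S(\underline{y},z),T(\underline{0},0)\}$.
Take a 3-CNF formula in which each clause is entirely positive or entirely negative. Store the variables of each positive clause in one $R$-block and those of each negative clause in one $S$-block. Add the facts $T(\underline{0},0)$ and $T(\underline{0},1)$.
All blocks have size at most three.
Some repair picks no variable in both $R$ and $S$ exactly when the formula is satisfiable.
Hence $\fr(q,\db)\geq1/2$ holds exactly when the formula is unsatisfiable, which is $\mathbf{coNP}$-hard to decide. The same asymmetry occurs for propositional formulas~\cite{AW21}.
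\qed
\end{example}

\end{document}
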